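# Optimal label complexity for covert active learning of halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active learner saves labels by querying points close to the decision boundary. Her queries may therefore reveal the classifier to someone who never sees a label. We determine how much of the saving survives when the queries have to look like passive sampling. For homogeneous halfspaces under the Gaussian distribution in dimension $d\le \mathrm{poly}(1/\epsilon)$, the optimal number of labels for error $\epsilon$ is
$$\frac d\epsilon\cdot 2^{-\sqrt{2\log_2(1/\epsilon)}},$$
up to $\mathrm{polylog}(1/\epsilon)$ factors. When $1/\epsilon$ and the pool size are polynomial in $d$, this quantity is also an all-or-nothing threshold for privacy. Slightly above it, the learner can ensure that $e^{\Omega(d)}$ guesses do not give the eavesdropper a nontrivial classifier. Slightly below it, every accurate learner lets him find a good classifier with $\exp(d^\eta)$ guesses, for any fixed $\eta>0$. Against polynomial-time eavesdroppers the dependence on $1/\epsilon$ becomes logarithmic again: under standard lattice assumptions, $O(d^{3/2+\eta}\log(1/\epsilon))$ pseudorandom queries suffice.

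## 1 Introduction

Labels are often the most expensive part of a data set. Active learning lowers their cost by letting the learner decide which examples in an unlabeled pool get labeled. Its standard success is the class of homogeneous halfspaces on Gaussian data. There, passive learning needs $\Theta(d/\epsilon)$ labels to reach error $\epsilon$ [19, 4], and active learning needs only about $d\log(1/\epsilon)$ [12, 2, 4].

The learner's decisions are themselves informative. The examples she selects gather around the decision boundary, and anyone who watches the selections can look for the hyperplane around which they gather. Keeping the labels secret may thus do little to keep the model secret.

In this paper we ask whether active learning can be hidden. An adversary sees the pool and the sequence of selected examples, but no labels. We call the learner *covert* if he cannot tell her from a passive learner, and *private* if he cannot approximate the classifier. Privacy against such an observer has been studied for binary search [22, 25, 23], and Xu [25, Section 9] lists the extension to richer models of active learning as an open direction. For covert pool-based learning, we know of no earlier bounds beyond the two above, which are exponentially far apart in their dependence on $\epsilon$.

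**Our contributions.**

1. We determine the label complexity of covert learning up to polylogarithmic factors. The learner can save a factor $2^{\sqrt{2\log_2(1/\epsilon)}}$ over passive learning, and no more.
2. We show that giving up covertness does not rescue privacy. With a pool of polynomial size, a learner who saves more than this factor leaks all but $d^\eta$ bits of a constant-error description of the classifier, whatever decoys she uses.
3. We give an efficient learner who is covert and private against polynomial-time adversaries, and whose label complexity is logarithmic in $1/\epsilon$.

*Methodological contribution.* The threshold comes from comparing two numbers: how unlikely the learner's near-boundary queries are under passive sampling, and how many hyperplanes could have produced such a coincidence by chance. The upper and lower bounds make this comparison from opposite sides.

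### 1.1 Motivating examples

**Outsourced labeling.** A firm screens a public library of compounds and orders assays for some of them. The results are confidential, but the supplier sees the orders. The firm would like to choose adaptively without handing its model to the supplier.

**Monitoring for model extraction.** Active learning is a standard way to copy a model through its prediction interface [10]. Some defenses inspect only the distribution of the incoming queries [16], and pool-based attacks have evaded them in experiments [21]. In our stylized setting, we identify what an attacker can gain against all monitors of this type. A monitor that also consults the model is outside our setting.

### 1.2 Comparison with prior work

Tsitsiklis, Xu and Xu [22] introduced private sequential learning, where a scalar is located through comparison queries. Xu [25] and Xu, Xu and Yang [23] showed that, under a uniform prior, hiding the target among $L$ candidates multiplies the cost of the fine part of the search by $L$. With coordinate-wise queries in $d$ dimensions the factor is $L^{1/d}$ [23], so exponentially many candidates cost a constant factor. Convex optimization is treated in [24]. These strategies synthesize their queries, and they are easy to tell from random sampling. Theorem 2 shows that such inexpensive privacy is impossible for halfspaces when the queries come from a pool of polynomial size.

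Cryptographic sensing [15] and covert learning [8, 17, 13] use synthesized queries that hide information from an efficient observer, who may also see the responses. The pseudorandom queries of [8, 17, 13] make computationally hard problems, such as learning noisy parities, tractable. Our question is about the number of labels, and our learner can only select among given points. Khilar [18] measures the price of covert extraction empirically, and derives a square-root law for a monitor that knows which region of queries is useful. In our problem that region is unknown to the adversary.

**Relation to data-owner privacy.** Differentially private active learning [3, 5] protects individual examples, and [5] also considers an observer of the label requests. Those guarantees allow the classifier to be released. Here the classifier is the secret.

### 1.3 Summary of main results

All logarithms are to base 2. Throughout, we write
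$$\Lambda=\sqrt{2\log(1/\epsilon)},\qquad n_*=\frac d\epsilon\,2^{-\Lambda}.$$

| Requirement | Existing bounds | This paper |
|---|---|---|
| Covert, unbounded adversary | between $d\log\frac1\epsilon$ and $\frac d\epsilon$ | $n_*\Lambda^{\pm O(1)}$ |
| Private against $\exp(d^\eta)$ guesses, polynomial pool | between $d\log\frac1\epsilon$ and $\frac d\epsilon$ | $n_*\Lambda^{\pm O(1)}$ |
| Covert and private, polynomial-time adversary | $O(d/\epsilon)$ | $O(d^{3/2+\eta}\log\frac1\epsilon)$, under lattice assumptions |

## 2 New insights and algorithmic ideas

This section gives intuition only. A passive sample of size $n$ locates the boundary to within about $\rho=d/n$. To improve this by a factor $2^T$, the learner must halve her uncertainty $T$ times. The $j$-th halving takes about $d$ queries within distance $2^{-j}\rho$ of the boundary, and each of them is a coincidence of probability $2^{-j}$ under passive sampling. The whole pattern has probability about $2^{-dT^2/2}$.

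There are about $\epsilon^{-d}$ distinguishable hyperplanes. If $T^2/2<\log(1/\epsilon)$, a passive sample already shows the pattern around a great many of them, and these act as free decoys. If $T^2/2>\log(1/\epsilon)$, it shows the pattern around none. The transition is at $T=\Lambda$.

Past the transition, the learner must build her own decoys. Choosing one point out of $N$ gives her only $\log N$ bits of freedom, so a query cannot serve many linearly independent decoys. We show that all the decoys lie close to a small number of low-dimensional subspaces.

A polynomial-time adversary cannot search over all hyperplanes. Against him, the learner queries in a thin slab around her estimate and in equally spaced parallel copies of that slab. Detecting such a periodic pattern is a hard lattice problem. The difficulty is that her successive estimates depend on data that the adversary has seen.

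**Organization.** Section 3 defines the model and Section 4 states the results. Section 5 constructs the covert learner, Section 6 describes the adversaries, and Section 7 constructs the learner for polynomial-time adversaries. Section 8 concludes. Full proofs are in the appendices.

## 3 Problem formulation

Let $d\ge2$ and $D=d-1$. Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^d$. The target is $w^*\sim\sigma$. The pool consists of independent points $x_1,\dots,x_N\sim N(0,I_d)$, independent of $w^*$.

The learner sees the pool and has private randomness. She adaptively selects $n$ distinct indices and receives $\mathrm{sign}\langle w^*,x_i\rangle$ for each. She then outputs a unit vector $\hat w$. The error of a unit vector $w$ is its misclassification probability, $\mathrm{err}(w)=\angle(w,w^*)/\pi$.

The adversary's *view* is the pool together with the ordered sequence of selected indices. A learner is *passive* if her indices are independent of the pool and the target. We say that a learner is

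- *$\epsilon$-accurate* if $\mathbb P\{\mathrm{err}(\hat w)\le\epsilon\}\ge 2/3$;
- *covert* if her view is within total variation distance $1/3$ of the view of some passive learner.

Let $n_{\rm cov}(d,\epsilon)$ be the least $n$ for which some learner, with some pool size, is both $\epsilon$-accurate and covert. To measure privacy, we let the adversary output a list of unit vectors and ask whether one of them has small error.

## 4 Main results

### 4.1 Unbounded adversaries

**Theorem 1 (Covertness).** *Fix $A>0$. For all sufficiently small $\epsilon$ and all $2\le d\le\epsilon^{-A}$,*
$$\Lambda^{-11}n_*\le n_{\rm cov}(d,\epsilon)\le\Lambda^{22}n_* .$$
*The upper bound holds for every pool size $N\ge(d/\epsilon)^3$, with failure probability and total variation distance both $o(1)$ as $\epsilon\to0$.*

The lower bound holds for every pool size. Its proof also applies to learners who synthesize their queries. We have not optimized the powers of $\Lambda$.

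**Theorem 2 (All-or-nothing privacy).** *Fix $a,a'>0$ and $\delta,\eta\in(0,1/2)$. Let $\epsilon=d^{-a}$ and $d\to\infty$.*

*(i) Suppose $N\ge(d/\epsilon)^3$. There is $c=c(\delta)>0$ such that, against the learner of Theorem 1, any adversary's list of at most $e^{cd}$ vectors contains one of error at most $1/2-\delta$ with probability $o(1)$.*

*(ii) Suppose $N\le d^{a'}$. There is an adversary who outputs at most $\exp(d^\eta)$ vectors such that, for every learner with $n\le\Lambda^{-11}n_*$,*
$$\mathbb P\{\mathrm{err}(\hat w)\le\epsilon\text{ and no listed vector has error at most }\delta\}=o(1).$$

To interpret Theorem 2, let the adversary buy labels of his own. With $b$ labels he can reach at most $2^b$ different outputs. In case (i) he therefore needs $\Omega(d)$ labels, as he would without eavesdropping. In case (ii), empirical risk minimization over the list reaches error $O(\delta)$ with $O(d^\eta/\delta)$ labels. The adversary in (ii) does not need to know the learner's strategy.

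### 4.2 Polynomial-time adversaries

The continuous learning with errors problem, $\mathrm{CLWE}(\ell,\gamma,\beta)$, has a secret $u$ drawn uniformly from the unit sphere of $\mathbb R^\ell$. Its samples are
$$(y,\ \gamma\langle u,y\rangle+e \bmod 1),\qquad y\sim N(0,I_\ell),\quad e\sim N(0,\beta^2).$$
The task is to distinguish them from samples whose second entry is uniform and independent of $y$.

**Assumption 1.** For $\gamma=2\sqrt\ell$ and every inverse-polynomial $\beta$, no polynomial-time algorithm has non-negligible advantage in $\mathrm{CLWE}(\ell,\gamma,\beta)$.

Bruna, Regev, Song and Tang [7] derive this from the quantum hardness of approximating worst-case lattice problems within polynomial factors. Gupte, Vafa and Vaikuntanathan [14] derive it from LWE, with $\gamma$ larger by a polylogarithmic factor, which would serve equally well below. As in those papers, we suppress issues of numerical precision.

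**Theorem 3 (Computational covertness).** *Fix $a>0$ and $\eta\in(0,1/2)$, and let $d^{-a}\le\epsilon\le1/4$. There is a polynomial-time learner, with a pool of polynomial size, who uses $O(d^{3/2+\eta}\log(1/\epsilon))$ labels and reaches error $\epsilon$ with probability $1-e^{-\Omega(d)}$. Under Assumption 1, her view is computationally indistinguishable from a passive view. Moreover, no polynomial-time adversary outputs a unit vector $\tilde w$ with $|\langle\tilde w,w^*\rangle|\ge d^{-1/2+\eta}$ with non-negligible probability.*

When $\epsilon=d^{-a}$ with $a>1/2+\eta$, this learner uses polynomially fewer labels than Theorems 1 and 2 allow against an unbounded adversary.

## 5 The querying strategy against an unbounded adversary

We first let the learner draw each query from a distribution of her choice. Appendix A.3 implements this on a pool. Densities are taken relative to $N(0,I_d)$. Set
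$$T=\lfloor\Lambda-8\log\Lambda\rfloor,\quad \rho=\frac{2^T\epsilon}{\Lambda^{12}},\quad R=\Lambda^3\rho,\quad m=DT,\quad B=\lceil1/\rho\rceil .$$

A *version space* $K$ is the set of unit vectors consistent with some labeled points. For $w$ uniform on $K$, define its mean, center, spread and bias by
$$\bar w_K=\mathbb Ew,\qquad c_K=\frac{\bar w_K}{\|\bar w_K\|},\qquad\omega(K)^2=\mathbb E\|w-\bar w_K\|^2,\qquad b_K(x)=\mathbb E\,\mathrm{sign}\langle w,x\rangle .$$

To reach the exact threshold, each informative query must yield almost a full bit. We draw these queries from a *planting density* $f_K$.

- If $d\le\Lambda^{10}$, then $f_K$ is the density of a Gaussian point conditioned on $|b_K(x)|\le1/\Lambda$.
- If $d>\Lambda^{10}$, then $f_K$ is the density of $N(0,\,I-(1-t^2)c_Kc_K^\top)$, where $t=\omega(K)/\Lambda^4$.

The strategy has three steps.

1. Query $n_0=\lceil D/\rho\rceil$ Gaussian points. Let $K_0$ be their version space.
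2. Query $m$ blocks of $B$ points each. *Plant* in block $j$ if all earlier blocks were planted and
$$\text{(P1) }\ \mathrm{diam}(K_0)\le R,\qquad\text{(P2) }\ \sigma(K_{j-1})\ge2^{-j}(\rho/\Lambda^2)^D,\qquad\text{(P3) }\ \omega(K_{j-1})>\epsilon/\Lambda .$$
Diameters are angular. To plant, choose a uniform position $\iota_j$ in the block, and draw the point at that position from $f_{K_{j-1}}$. Let $K_j$ be the part of $K_{j-1}$ consistent with its label. All other points are Gaussian, and their labels are discarded. If block $j$ is not planted, set $K_j=K_{j-1}$.
3. Output $c_{K_m}$.

Queries that split the version space, and the comparison of its volume with that of a random cell, come from the analysis of query by committee by Freund, Seung, Shamir and Tishby [12].

## 6 Lower bound proof strategies

Set
$$J=\lceil\Lambda+\log\Lambda\rceil,\qquad s=\Lambda^7\epsilon,\qquad r=2^Js,\qquad\varphi(z)=\sum_{j=1}^J\mathbf 1\{|z|\le2^js\}.$$
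The adversary takes an $\epsilon$-net $\mathcal N$ of the sphere, of size at most $(2\pi/\epsilon)^D$, and rotates it at random. He calls $u\in\mathcal N$ *heavy* for an index set $I$ if
$$\sum_{i\in I}\varphi(\langle u,x_i\rangle)\ \ge\ H:=D\big(\log(1/\epsilon)+\Lambda\log\Lambda\big).$$

For $n\le\Lambda^{-11}n_*$, we prove that three claims hold with high probability.

(a) If the learner succeeds, and queries no point of abnormally large norm, then the net point closest to $w^*$ is heavy for her queries.

(b) No net point is heavy for a passive sample.

(c) In a pool of polynomial size, the heavy points of *every* set of $n$ indices are close to a short list.

Claims (a) and (b) give the lower bound in Theorem 1. Claims (a) and (c) give Theorem 2(ii). Claim (a) is a high-dimensional counterpart of the lemmas in [25, 23] that force many queries into any interval containing the target. Claim (c) uses a union bound over subsets of the pool, a device also used for active testing [1].

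## 7 The querying strategy against a polynomial-time adversary

Let $\ell=\lceil d^\eta\rceil$, $\gamma=2\sqrt\ell$, $\beta=\epsilon/24$ and $S=\lceil\log(1/\epsilon)\rceil$. Put
$$\rho_j=\frac{2^{-j}}{12\gamma},\qquad s_j=\frac{\rho_j}{3\sqrt d}.$$
There are $S$ stages, each with $n_1=\lceil C\gamma d^{3/2}\log(\gamma d)\rceil$ queries for a large constant $C$. Every query is selected from a fresh group of $\lceil 2d/\epsilon\rceil$ pool points.

1. In stage 1, select a uniform point from each group.
2. In stage $j\ge2$, form the *key* $v_j=\hat w_{j-1}+s_jg_j$, where $g_j\sim N(0,I_d)$. For each point $x$ of the stage, draw $e\sim N(0,\beta^2)$. *Mark* $x$ if $\gamma\langle v_j,x\rangle+e$ is within $2^{-j}$ of an integer. Select a uniform marked point from each group, or a uniform point if none is marked.
3. At the end of stage $j$, use linear programming to find a unit vector $\hat w_j$ consistent with the labels of that stage. The final output is $\hat w_S$.

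The shrinking slabs are those of margin-based active learning [2]. Their periodic copies are an analogue of replicated bisection [22], and the marked points form the "Gaussian pancakes" of [7]. The noise in the key limits its dependence on earlier data. We remove the remaining dependence with the double-run trick from cryptography with weak keys [11].

## 8 Conclusion and future work

For Gaussian halfspaces, we have determined the label complexity of covert active learning up to polylogarithmic factors, and shown that privacy changes abruptly at the same point. Against efficient adversaries, a logarithmic dependence on $1/\epsilon$ is possible. We do not know whether the factor $d^{3/2}$ in Theorem 3 can be lowered to $d$. Matching upper bounds under label noise, and other concept classes, also remain open.

## Appendix A. Proofs of the upper bounds in Theorems 1 and 2

In Appendices A and B, $\epsilon$ is sufficiently small. We often use that $\epsilon\,2^{O(\Lambda)}\to0$, and that $2^\Lambda$ exceeds every fixed power of $\Lambda$. The letters $C,c$ denote positive constants. We need the following standard facts.

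- **(F1)** A cap of angular radius $\alpha\le\pi/2$ has measure between $(\alpha/\pi)^D$ and $\frac12\sin^D\alpha$. Hence there is an $\alpha$-net of size at most $(2\pi/\alpha)^D$. Also, independent uniform $w,w'$ satisfy $\mathbb P\{\sin\angle(w,w')\le z\}\le z^D$.
- **(F2)** Any $h\ge d$ hyperplanes through the origin cut the sphere into at most $2(eh/D)^D$ cells. If they are independent of $w^*$, the cell of $w^*$ therefore has measure at most $v$ with probability at most $2v(eh/D)^D$.
- **(F3)** Under any distribution, take $C(d\log(2/\alpha)+\log(1/\zeta))/\alpha$ independent examples. With probability $1-\zeta$, they refute every halfspace that disagrees with the target on mass at least $\alpha$ [6].
- **(F4)** A real log-concave variable of variance $v$ has density at most $1/\sqrt v$ [20]. A log-concave vector $z$ satisfies $\mathbb P\{\|z\|^2\le\alpha^2\mathbb E\|z\|^2\}\le C\alpha$ [9].
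- **(F5)** If $\xi$ is uniform on the unit sphere of $\mathbb R^k$ and $u$ is a unit vector, then $\sqrt k\langle\xi,u\rangle$ is sub-Gaussian with variance proxy 1.

### A.1 The planting densities

For $w$ uniform on $K$, we have $\mathbb E\|w-c_K\|^2=2-2\|\bar w_K\|\le2\omega(K)^2$. By Markov's inequality, at least half of $K$ lies within angle $4\omega(K)$ of $c_K$. So (F1) gives
$$\omega(K)\ge\sigma(K)^{1/D}/4.\tag{1}$$

Call $K$ *admissible* if $\mathrm{diam}(K)\le R$ and $\omega(K)>\epsilon/\Lambda$. Draw $x\sim f_K$, label it by a uniform $w\in K$, and let $K^+$ be the resulting version space. Define
$$\Delta(K)=1-\mathbb E\,\omega(K^+)^2/\omega(K)^2\ \ge 0.$$
Write $\langle f,f'\rangle$ for the Gaussian expectation of $ff'$, and put $\lambda=2^{3\Lambda}\epsilon$.

**Lemma 1.** *Let $K,K'$ be admissible.*

*(a) $f_K\le\Lambda^4/\omega(K)\le\Lambda^5/\epsilon$.*

*(b) $\mathbb E_{x\sim f_K}b_K(x)^2\le C\Lambda^{-2}+C\Lambda^2\sqrt{\Delta(K)}\ \mathbf 1\{d>\Lambda^{10}\}$.*

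*(c) If $w\in K$ and $w'\in K'$ are at angle $\theta$ with $\sin\theta\ge\lambda$, then*
$$\langle f_K,f_{K'}\rangle-1\le\begin{cases}2^{2\Lambda}/\sin\theta,& d\le\Lambda^{10},\\ 4\langle\bar w_K,\bar w_{K'}\rangle^2/\sin\theta,& d>\Lambda^{10}.\end{cases}$$

*Proof.* Write $\omega=\omega(K)$. Caps are convex, so $c_K$ is within angle $R$ of every point of $K$. For $w$ uniform on $K$, let $w_\perp$ be its projection on $c_K^\perp$, and let $z=w_\perp/\langle w,c_K\rangle$. Then $\|z\|\le2R$, and $z$ has density proportional to $(1+\|z\|^2)^{-d/2}$ on a convex set. This function is log-concave on the unit ball, so $z$ is log-concave. The map $z\mapsto w$ is 1-Lipschitz, so the covariance $\Sigma$ of $z$ satisfies $\mathrm{tr}\,\Sigma\ge\omega^2$.

**Case 1: $d\le\Lambda^{10}$.** Part (b) holds by definition. Let $A_K=\{x:|b_K(x)|\le1/\Lambda\}$, and write a Gaussian point as $x=x^0c_K+x_\perp$. Its label is $\mathrm{sign}(x^0+\langle x_\perp,z\rangle)$.

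By the Paley–Zygmund inequality, $x_\perp^\top\Sigma x_\perp\ge\omega^2/2$ with probability at least $1/12$. Also $2R\|x_\perp\|\le1$ with probability $1-o(1)$. Suppose both hold. As $x^0$ crosses $[-1,1]$, the bias rises from $-1$ to $1$, with slope at most $2\sqrt2/\omega$ by (F4). Thus $\mathbb P(A_K)\ge c\,\omega/\Lambda$, which proves (a).

For (c), let $x\in A_K$. At least a quarter of the vectors $u\in K$ disagree with $w$ on $x$, and for them $|\langle w,x\rangle|\le|\langle w-u,x\rangle|$. Since $\|w-u\|\le R$,
$$\mathbb P\{x\in A_K,\ |\langle w,x\rangle|>R\Lambda^2\}\le8e^{-\Lambda^4/2}.$$
The same holds for $K'$ and $w'$. The pair $(\langle w,x\rangle,\langle w',x\rangle)$ has density at most $1/(2\pi\sin\theta)$, so $\mathbb P(A_K\cap A_{K'})\le R^2\Lambda^4/\sin\theta$. By (a),
$$\langle f_K,f_{K'}\rangle\le\Lambda^{14}(R/\epsilon)^2/\sin\theta\le2^{2\Lambda}/\sin\theta .$$

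**Case 2: $d>\Lambda^{10}$.** The maximum of $f_K$ is $1/t$, which proves (a).

For (c), let $q=\langle c_K,c_{K'}\rangle$. A Gaussian integral gives
$$\langle f_K,f_{K'}\rangle=\big(1-(1-t^2)(1-t'^2)q^2\big)^{-1/2}\le1+\frac{q^2}{\sqrt{1-q^2}}.$$
Now use $\sqrt{1-q^2}\ge\sin\theta-2R\ge\frac12\sin\theta$ and $q^2\le2\langle\bar w_K,\bar w_{K'}\rangle^2$.

For (b), write $x=Mg$, where $M=I-(1-t)c_Kc_K^\top$ and $g$ is standard Gaussian. The label is $y=\mathrm{sign}\langle u,g\rangle$, where $u=Mw=t\langle w,c_K\rangle c_K+w_\perp$. Let $u'$ be an independent copy of $u$, with label $y'$, and let $\chi=\cos\angle(u,u')$. Since $\mathbb E_g[yy']=\frac2\pi\arcsin\chi$,
$$\mathbb E\,b_K(x)^2\le\mathbb E|\chi|,\qquad \mathbb E_g\big\|\mathbb E_w[yu]\big\|^2\ge\tfrac2\pi\,\mathbb E\big[\|u\|\|u'\|\chi^2\big].$$

We have $\mathbb Ew_\perp=0$. So for fixed $g$,
$$\|\mathbb E_w[yu]\|^2\le t^2+\mathbb E\big\|\mathbb E[w\mid y]-\bar w_K\big\|^2 .$$
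By the law of total variance, the last term averages over $g$ to $\omega^2\Delta(K)$.

Finally $\|u\|\ge\|z\|/2$, so (F4) gives $\mathbb P\{\|u\|\le\omega/\Lambda^2\}\le C\Lambda^{-2}$. We remove this event for $u$ and $u'$ and apply Cauchy–Schwarz to get
$$\mathbb E|\chi|\le C\Lambda^{-2}+C\,\frac{\Lambda^2}{\omega}\sqrt{t^2+\omega^2\Delta(K)}\le C\Lambda^{-2}+C\Lambda^2\sqrt{\Delta(K)}.\qquad\square$$

### A.2 Analysis of the strategy

**Accuracy.** By (F3), condition (P1) holds with probability $1-o(1)$. By (F2), $\sigma(K_0)\ge(\rho/\Lambda)^D$ except with probability $2(3/\Lambda)^D$. Condition on a $K_0$ with both properties. Given the learner's retained data after block $j$, the target is uniform on $K_j$.

Let $\tau$ be the number of planted blocks. For $j\le\tau$, put
$$Y_j=j+\log\big(\sigma(K_j)/\sigma(K_0)\big).$$
A binary answer at most doubles the expected reciprocal measure of the version space (see [23] for the case of intervals). So $2^{-Y_{j\wedge\tau}}$ is a nonnegative supermartingale, and
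$$\mathbb P\Big\{\min_{j\le\tau}Y_j\le-y\Big\}\le2^{-y}\qquad(y\ge0).\tag{2}$$
Taking $y=\log\Lambda$ shows that (P2) stops the planting with probability at most $1/\Lambda$. Integrating (2) shows that the negative part of $Y_\tau$ has mean at most 2.

Next we bound $Y_\tau$ from above. Using $\ln(1/z)\ge1-z$, then (1) and (2),
$$\mathbb E\sum_{j\le\tau}\Delta(K_{j-1})\le\mathbb E\ln\frac{\omega(K_0)^2}{\omega(K_\tau)^2}\le\ln16+\frac2D\,\mathbb E\ln\frac1{\sigma(K_\tau)}\le C\Lambda^2 .$$
A planted point of bias $b$ increases $Y$ in expectation by $1-h_2(\frac{1+b}2)\le b^2$, where $h_2$ is the binary entropy. Lemma 1(b), Cauchy–Schwarz and $m\le\Lambda D$ now give
$$\mathbb EY_\tau\le Cm\Lambda^{-2}+C\Lambda^3\sqrt m\ \mathbf 1\{d>\Lambda^{10}\}\le CD/\Lambda .$$
The positive part of $Y_\tau$ thus has mean at most $CD/\Lambda+2$. Hence $Y_\tau\le D\log\Lambda$ with probability $1-o(1)$. If in addition $\tau=m$, then
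$$\sigma(K_m)\le(R\,2^{-T}\Lambda)^D=(\epsilon/\Lambda^8)^D.\tag{3}$$

We now drop the conditioning and show that (3) is unlikely. Generate the planted points by rejection sampling from one Gaussian stream that is independent of $w^*$. By Lemma 1(a), the expected number of stream points used is at most $m\Lambda^5/\epsilon$. So with probability $1-o(1)$, at most $D\Lambda^7/\epsilon$ are used. In that case $K_m$ contains the cell of $w^*$ determined by the first $\lfloor D\Lambda^7/\epsilon\rfloor$ stream points and the $n_0$ initial points. By (F2), this cell has measure at most $(\epsilon/\Lambda^8)^D$ with probability at most $2(6/\Lambda)^D$.

It follows that, with probability $1-o(1)$, planting ends because (P3) fails. Then $\omega(K_m)\le\epsilon/\Lambda$. By Markov's inequality, the output has error above $\epsilon$ with conditional probability at most $\Lambda^{-2}$.

**Covertness.** Let $Q$ be the law under which all queried points are independent Gaussians. For a vector $w$ and positions $\iota=(\iota_1,\dots,\iota_m)$, let $f_j$ be the density that the learner would use in block $j$ if the labels came from $w$. Set $f_j\equiv1$ if she would not plant. Given $w^*=w$, the likelihood ratio of the queries against $Q$ is
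$$L_w=\mathbb E_\iota\prod_jf_j(x_{j,\iota_j}),$$
where $x_{j,i}$ is the $i$-th point of block $j$. Let $L=\int L_w\,d\sigma(w)$. It suffices to prove that $\mathbb E_QL^2\le1+o(1)$.

Take independent uniform $(w,\iota)$ and $(w',\iota')$, and draw the points from $Q$. The positions $\iota_j$ and $\iota_j'$ coincide with probability $1/B$. So, given $w,w'$ and all earlier points and positions, the product $f_j(x_{j,\iota_j})f'_j(x_{j,\iota'_j})$ has mean
$$\Gamma_j=1+(\langle f_j,f_j'\rangle-1)/B>0 .$$
Reweight the joint law by $\prod_j f_j(x_{j,\iota_j})f'_j(x_{j,\iota'_j})/\Gamma_j$. This gives a probability measure $\tilde Q$, under which $w,w'$ are still independent and uniform. For every $F\ge0$,
$$\iint F(w,w')\,\mathbb E_Q[L_wL_{w'}]\,d\sigma\,d\sigma=\mathbb E_{\tilde Q}\Big[F(w,w')\prod_j\Gamma_j\Big].\tag{4}$$

Let $\theta=\angle(w,w')$. We have $1/B\le\rho\le2^\Lambda\epsilon/4$. By Lemma 1(c),
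$$\Gamma_j\le1+\lambda/\sin\theta\quad\text{whenever }\sin\theta\ge\lambda.\tag{5}$$
We split the right side of (4), with $F=1$, into three ranges.

*Range 1: $\sin\theta<\lambda$.* By (P2), (1) and Lemma 1(a), $\langle f_j,f_j'\rangle\le\sup f_j\le4\Lambda^62^{j/D}/\rho$. Hence $\Gamma_j\le5\Lambda^62^{j/D}$, and
$$\log\prod_j\Gamma_j\le D\Big(\frac{T^2}2+7T\log\Lambda\Big)\le\frac D2(\Lambda-\log\Lambda)^2\le D\Big(\log\frac1\epsilon-\frac{\Lambda\log\Lambda}2\Big).$$
By (F1), this range has probability at most $\lambda^D$. It contributes at most $2^{D(3\Lambda-\frac12\Lambda\log\Lambda)}\le2^{-\Lambda D}$.

*Range 2: $\lambda\le\sin\theta<2^{-2\Lambda}$.* By (5), the product is at most $2^m\le2^{\Lambda D}$. The range has probability at most $2^{-2\Lambda D}$, so it contributes at most $2^{-\Lambda D}$.

*Range 3: $\sin\theta\ge2^{-2\Lambda}$.* By (5),
$$\prod_j\Gamma_j\le\exp\big(d\Lambda\,2^{5\Lambda}\epsilon\big).\tag{6}$$
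If $d\le\Lambda^{10}$, this is $1+o(1)$.

If $d>\Lambda^{10}$, Lemma 1(c) gives $\Gamma_j\le1+\lambda q_{j-1}^2$, where $q_j=\langle\bar w_{K_j},\bar w_{K'_j}\rangle$. Let $\mathcal F_j$ be generated by the points, the positions and both sets of retained labels up to block $j$. The first $j$ reweighting factors are $\mathcal F_j$-measurable, and the later ones have conditional mean one. So under $\tilde Q$, given $\mathcal F_j$, the pair $(w,w')$ is uniform on $K_j\times K_j'$. Therefore $q_j=\mathbb E_{\tilde Q}[\langle w,w'\rangle\mid\mathcal F_j]$. Two applications of Jensen's inequality, followed by (F5), give
$$\mathbb E_{\tilde Q}\,e^{\lambda\sum_jq_{j-1}^2}\le\frac1m\sum_j\mathbb E_{\tilde Q}\,e^{\lambda mq_{j-1}^2}\le\mathbb E\,e^{\lambda m\langle w,w'\rangle^2}\le(1-2\lambda m/d)^{-1/2}=1+o(1).$$

Adding the three ranges gives $\mathbb E_QL^2\le1+o(1)$.

**Privacy.** Let $d\to\infty$. Fix the adversary's randomness, and consider one entry $\tilde w$ of his list. If its error is at most $1/2-\delta$, then $w^*$ lies in $G=\{w:\langle w,\tilde w\rangle\ge\delta\}$. This event has probability $\mathbb E_QZ$, where $Z=\int_GL_w\,d\sigma$. We have
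$$\delta^2Z^2\le\Big\|\int_GwL_w\,d\sigma\Big\|^2\le\frac{\delta^2}2Z^2+\iint\mathbf 1\{\langle w,w'\rangle>\delta^2/2\}\,L_wL_{w'}\,d\sigma\,d\sigma .$$
Apply (4) to the last term. Ranges 1 and 2 contribute at most $2\cdot2^{-\Lambda D}$. By (6) and (F5), Range 3 contributes at most $e^{o(d)-d\delta^4/8}$. Thus $\mathbb E_QZ\le(\mathbb E_QZ^2)^{1/2}\le e^{-2cd}$ for some $c=c(\delta)>0$. A union bound covers lists of size $e^{cd}$.

**Label complexity.** The number of queries is $n=n_0+mB\le2\Lambda D/\rho\le\Lambda^{22}n_*$.

### A.3 Implementation on a pool

Split the pool into $n$ groups of size $M=\lfloor N/n\rfloor\ge(d/\epsilon)^2$, one for each query. For a Gaussian query, select a uniform point of its group. For a query from a density $f$, select index $i$ with probability proportional to $f(x_i)$, or uniformly if all these values vanish.

Compare this with an ideal experiment in which $i$ is uniform, $x_i$ has density $f$, and the other points of the group are Gaussian. Let $\bar f$ be the average of $f$ over the group. Relative to Gaussian points and a uniform index, the ideal experiment has density $f(x_i)$. The real one has density $f(x_i)/\bar f$ wherever $\bar f>0$. Their total variation distance is therefore
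$$\mathbb E(\bar f-1)_+\le\sqrt{\sup f/M}.$$
By Lemma 1(a), these distances sum to at most $m\sqrt{\Lambda^5/(\epsilon M)}=o(1)$. So the real and ideal runs, including $w^*$, can be coupled to agree with probability $1-o(1)$.

The ideal view consists of the queries analyzed in A.2, placed at independent uniform indices among independent Gaussian points. Under $Q$, this is a passive view. All three guarantees therefore carry over with an additive loss of $o(1)$. This proves the upper bound in Theorem 1, and Theorem 2(i). $\square$

## Appendix B. Proofs of the lower bounds in Theorems 1 and 2

Throughout, $n\le\Lambda^{-11}n_*$, and the notation is that of Section 6. Direct computation gives
$$nr\le D/\Lambda^2,\qquad\int_{-r}^r2^{\varphi(z)}\,dz=2(J+1)r\le4Jr.\tag{7}$$
Call a point *regular* if its norm is at most $\Lambda^2\sqrt D$. A Gaussian point is irregular with probability at most $e^{-\Lambda^4/8}$. So any $\epsilon^{-O(1)}$ Gaussian points are all regular with probability $1-o(1)$.

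### B.1 An accurate learner makes the target heavy

**Lemma 2.** *For any learner, the following event has probability $o(1)$: all queried points are regular, $\mathrm{err}(\hat w)\le\epsilon$, and the point of $\mathcal N$ closest to $w^*$ is not heavy for the queried set.*

*Proof.* Let $r_0=\epsilon$ and $\mathcal N_0=\mathcal N$. For $1\le j\le J$, let $r_j=20\cdot2^j\Lambda^2\epsilon$, and let $\mathcal N_j$ be an $r_j$-net of size at most $(2\pi/r_j)^D$. Each net is transformed by a uniform orthogonal matrix, independent of the learner's run.

Let $v_j$ be the point of $\mathcal N_j$ closest to $w^*$. Write $v_j=\cos\alpha_j\,w^*+\sin\alpha_j\,\xi_j$, where $\alpha_j\le r_j$. Given $w^*$ and the run, $\xi_j$ is a uniform unit vector orthogonal to $w^*$. Suppose the queried points are regular. By (F5), except with probability $2(J+1)ne^{-\Lambda^4/2}=o(1)$, every queried $x$ and every $j$ satisfy
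$$|\langle v_j,x\rangle-\cos\alpha_j\langle w^*,x\rangle|\le r_j\Lambda^4.\tag{8}$$

Fix $j\ge1$, and call a query *near* if $|\langle v_j,x\rangle|\le r_j\Lambda^4$. Under (8), every other query has label $\mathrm{sign}\langle v_j,x\rangle$.

Condition on the pool, the nets and the learner's randomness, all of which are independent of $w^*$. If (8) holds and there are at most $Dj$ near queries, the run can be replayed from $v_j$ and a string of $Dj$ bits. The output then belongs to a fixed set of at most $|\mathcal N_j|2^{Dj}$ vectors. By (F1), the probability that one of them is within angle $\pi\epsilon$ of $w^*$ is at most
$$(2\pi/r_j)^D\,2^{Dj}(\pi\epsilon)^D\le\Lambda^{-2}.$$

Take a union bound over $j\le J\le2\Lambda$. Outside an event of probability $o(1)$, a successful run with regular queries satisfies (8) and has more than $Dj$ near queries for every $j$. By (8), each such query has $|\langle w^*,x\rangle|\le4r_j\Lambda^4$, and hence $|\langle v_0,x\rangle|\le5r_j\Lambda^4\le2^js$. Summing over the queried points,
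$$\sum_i\varphi(\langle v_0,x_i\rangle)\ge\sum_{j=1}^JDj\ge DJ^2/2\ge H.\qquad\square$$

### B.2 Proof of the lower bound in Theorem 1

The adversary raises an alarm if some queried point is irregular or some net point is heavy. By Lemma 2, an $\epsilon$-accurate learner triggers the alarm with probability at least $2/3-o(1)$.

A passive learner's queries are independent Gaussians, so they are all regular with probability $1-o(1)$. For fixed $u$, (7) gives
$$\mathbb E\,2^{\sum_i\varphi(\langle u,x_i\rangle)}\le(1+2Jr)^n\le2^D .$$
Hence some net point is heavy with probability at most $(4\pi/\epsilon)^D2^{-H}=o(1)$. The two views are at total variation distance at least $2/3-o(1)$, so the learner is not covert. $\square$

### B.3 Proof of Theorem 2(ii)

Here implicit constants may depend on $a,a',\delta,\eta$. Condition on the net. Put $\kappa=\lceil d^{\eta/4}\rceil$ and $k=\kappa^3$.

Say that $x$ *touches* $u$ if $|\langle u,x\rangle|\le r$. Call a tuple $(u_1,\dots,u_t)\in\mathcal N^t$ *generic* if each entry is at distance more than $\delta$ from the span of any fewer than $k$ of the other entries. For $h\ge0$, let $\psi_h(z)=\varphi(z)+h\mathbf 1\{|z|\le r\}$.

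**Lemma 3.** *Fix $t\ge1$ and $h\ge0$. With probability at least $1-2^{1-D}$ over the pool, the following holds for every generic $t$-tuple and every $I\subseteq[N]$. If each $x_i$ with $i\in I$ touches at most $k$ entries, then*
$$\frac1t\sum_{i\in I}\sum_{\nu=1}^t\psi_h(\langle u_\nu,x_i\rangle)\le D\log\frac{4\pi}\epsilon+|I|\Big(\frac{\log 2N}t+\frac{3\cdot2^hJr}\delta\Big).$$

*Proof.* Fix a generic tuple. Let $Z(x)=\sum_\nu\psi_h(\langle u_\nu,x\rangle)$ if $x$ touches at most $k$ entries, and let $Z(x)=0$ otherwise.

Any $j\le k$ entries have Gram determinant at least $\delta^{2j}$. Their inner products with a Gaussian point therefore have joint density at most $(\delta\sqrt{2\pi})^{-j}$. Summing over the possible sets of touched entries and using (7),
$$\mathbb E\,2^{Z(x)}\le\sum_{j\le k}\binom tj\Big(\frac{2\cdot2^hJr}\delta\Big)^j\le2^{3t2^hJr/\delta}.$$

By Markov's inequality, the claim fails for a fixed tuple and a fixed $I$ with probability at most $(\epsilon/4\pi)^{tD}(2N)^{-|I|}$. There are at most $(2\pi/\epsilon)^{tD}$ tuples, and $\sum_I(2N)^{-|I|}\le2$. A union bound completes the proof. $\square$

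For integers $l\ge0$ with $r\kappa^l<1$, define $t_l=\lceil\kappa^{1-l}/r\rceil$. Let $h_0=0$, and let $h_l=\frac12\log\kappa$ for $l\ge1$. There are $O(1)$ such $l$. So with probability $1-o(1)$, the pool satisfies Lemma 3 for every pair $(t_l,h_l)$, and all its points are regular. Fix such a pool, and put $\zeta=t_0^{-k}/N$.

**Lemma 4.** *Let $|I|\le n$, and let $\mu$ be a probability measure on the points that are heavy for $I$. Then the $\delta$-neighborhood of some subspace of dimension less than $k$ has $\mu$-measure greater than $\zeta$.*

*Proof.* Suppose not. Let $p_i=\mu\{u:x_i\text{ touches }u\}$. Partition $I$ into
$$I_0=\{i\in I:p_i\le r\kappa\},\qquad I_l=\{i\in I:r\kappa^l<p_i\le r\kappa^{l+1}\}\quad(l\ge1).$$

For a given $l$, draw $t_l$ independent points from $\mu$. They fail to be generic with probability at most $t_l^k\zeta\le1/N$. For $i\in I_l$, the number of entries touched by $x_i$ is binomial with mean at most $\kappa^2+1$. It exceeds $k$ with probability at most $2^{-k}\le N^{-2}$.

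So Lemma 3 applies to $I_l$ except with probability $2/N$. Its left side never exceeds $N(J+h_l)$. Taking expectations over the tuple,
$$\sum_{i\in I_l}\Big(\mathbb E_\mu\varphi(\langle u,x_i\rangle)+h_lp_i\Big)\le D\log\frac{4\pi}\epsilon+|I_l|\Big(\frac{\log2N}{t_l}+\frac{3\cdot2^{h_l}Jr}\delta\Big)+O(\log d).\tag{9}$$

For $l=0$, the middle term on the right is $O(nr\Lambda)$, which is $o(D)$ by (7). Thus $I_0$ contributes at most $D\log(1/\epsilon)+O(D)$ to $\sum_i\mathbb E_\mu\varphi(\langle u,x_i\rangle)$.

For $l\ge1$ and $i\in I_l$,
$$\frac{\log 2N}{t_l}\le\frac{p_i\log 2N}\kappa\le p_i,\qquad\frac{3\sqrt\kappa\,Jr}\delta\le\frac{3Jp_i}{\delta\sqrt\kappa}\le p_i .$$
So (9) gives $(h_l-2)\sum_{i\in I_l}p_i=O(D\log d)$. Since $h_l\ge\frac\eta8\log d$, we get $\sum_{i\in I_l}p_i=O(D)$. The function $\varphi$ is at most $J$ and vanishes outside $[-r,r]$. Hence $I_l$ contributes $O(D\Lambda)$.

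Summing over the $O(1)$ classes,
$$\mathbb E_\mu\sum_{i\in I}\varphi(\langle u,x_i\rangle)\le D\log(1/\epsilon)+O(D\Lambda)<H.$$
This is impossible, because $\mu$ is supported on heavy points. $\square$

The adversary now proceeds as follows. He takes $I$ to be the queried set and applies Lemma 4 to the uniform measure on the heavy points. He deletes the points within distance $\delta$ of the resulting subspace, and repeats on those that remain. After $O(\zeta^{-1}\log|\mathcal N|)$ rounds, no heavy point is left.

He lists a Euclidean $\delta$-net, of size at most $(3/\delta)^k$, of the unit sphere of each subspace. The list has size $\exp(O(k\log d))\le\exp(d^\eta)$. Every heavy point is within distance $3\delta$ of it. On the exceptional pools he outputs nothing.

By Lemma 2, except with probability $o(1)$, success of the learner implies that a listed vector is within distance $3\delta+\epsilon$ of $w^*$. That vector has error at most $2\delta$. Replacing $\delta$ by $\delta/2$ completes the proof. $\square$

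## Appendix C. Proof of Theorem 3

**Accuracy.** We show by induction that $\angle(\hat w_j,w^*)\le s_{j+1}$ for all $j$, except with probability $e^{-\Omega(d)}$. This suffices, since $s_{S+1}\le\epsilon$.

The vectors consistent with a stage form a convex cone containing $w^*$. So it is enough that stage $j$ refutes every unit vector $u$ at angle exactly $\theta=s_{j+1}$ from $w^*$. By (F3) and the choice of $n_1$, this follows if each such $u$ disagrees with $w^*$ on mass at least $c/(\gamma\sqrt d)$ under the query distribution. In stage 1 the mass is $s_2/\pi$, as required.

Let $j\ge2$. Except with probability $e^{-d/2}$ we have $\|g_j\|\le2\sqrt d$, and then $\|v_j-w^*\|\le\rho_j$. The variable $\gamma\langle v_j,x\rangle+e$ is Gaussian with variance at least 1. Its density modulo 1 differs from 1 by at most its peak density, which is less than $1/2$. So a point is marked with probability between $2^{-j}$ and $3\cdot2^{-j}$. In particular, every group contains a marked point, except with probability $n_1e^{-d}$. On this event the queries are independent Gaussian points conditioned on being marked.

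A Gaussian point $x$ separates $u$ from $w^*$ with probability $\theta/\pi$. This event depends only on the direction of the projection $x'$ of $x$ on $\mathrm{span}(u,w^*)$. It implies
$$|\langle v_j,x'\rangle|\le(\theta+\rho_j)\|x'\|\le2\rho_j\|x'\|.$$
The remainder $\langle v_j,x-x'\rangle$ is independent of $x'$, is centered, and has variance at most $\rho_j^2$. Given separation, we therefore have $\mathbb E\langle v_j,x\rangle^2\le9\rho_j^2$, so $|\langle v_j,x\rangle|\le6\rho_j$ with probability at least $3/4$.

Since $\beta\le\gamma\rho_j$, we independently have $|e|\le6\gamma\rho_j$ with probability at least $2/3$. When both bounds hold the point is marked, because $12\gamma\rho_j=2^{-j}$. The disagreement mass among marked points is thus at least
$$\frac{\theta/(2\pi)}{3\cdot2^{-j}}\ge\frac c{\gamma\sqrt d}.$$

**Covertness.** We prove a stronger statement, in which the adversary also receives a uniformly random $\ell$-dimensional subspace $U$ containing $w^*$.

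*Step 1: decouple the keys.* Let $P$ be the process in which the key $v_j$ is centered at $w^*$, instead of $\hat w_{j-1}$, whenever $\|\hat w_{j-1}-w^*\|>s_j$. By the accuracy analysis, $P$ is within total variation distance $e^{-\Omega(d)}$ of the real process. Let $P^\circ$ be the process in which $v_j=w^*+s_jg_j$ always.

The processes $P$ and $P^\circ$ differ only in the conditional laws of the keys. These laws are Gaussians with covariance $s_j^2I$, whose means are at most $s_j$ apart. Each conditional likelihood ratio has second moment at most $e$. Therefore
$$\mathbb E_{P^\circ}(dP/dP^\circ)^2\le e^S.\tag{10}$$

*Step 2: hybrids.* Let $\mathcal A$ be a polynomial-time test with output in $\{0,1\}$. Let $p_j$ be its acceptance probability when $U$ and the first $j$ stages come from $P$, and the later stages select uniformly within each group. Then $p_1$ corresponds to a passive view with an independent $U$, and $p_S$ corresponds to $P$. Put $\alpha=|p_S-p_1|$.

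Fix $U$, the view of the first $j-1$ stages, and the key $v_j$. Let $a_j$ be the conditional acceptance probability when stage $j$ uses this key, minus the one when stage $j$ is passive. In both cases the later stages are passive. The function $a_j$ is the same under $P$ and $P^\circ$, and $\mathbb E_Pa_j=p_j-p_{j-1}$. By (10) and Cauchy–Schwarz,
$$\sum_{j=2}^S\mathbb E_{P^\circ}a_j^2\ge e^{-S}\sum_{j=2}^S(p_j-p_{j-1})^2\ge\frac{\alpha^2}{Se^S}.\tag{11}$$

*Step 3: the reduction.* We are given samples $(y_i,z_i)$ in dimension $\ell$. Choose a uniformly random linear isometry $E:\mathbb R^\ell\to\mathbb R^d$, and let $U$ be its range. Let $x_i$ be $Ey_i$ plus an independent standard Gaussian vector in $U^\perp$. Choose $j$ uniformly from $\{2,\dots,S\}$, and draw $g_2,\dots,g_j$.

Stage 1 is passive. In a stage $j'\in\{2,\dots,j\}$, mark $x_i$ if $z_i+\gamma s_{j'}\langle g_{j'},x_i\rangle$ is within $2^{-j'}$ of an integer. Generate stages $1,\dots,j-1$ once. Generate stage $j$ twice, with fresh samples and the same $g_j$.

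For each of the two copies, run $\mathcal A$ once on the view completed by passive stages, and once on a view in which stage $j$ is passive too. Use fresh randomness for all passive stages and all runs of $\mathcal A$. Let $W_1,W_2\in\{-1,0,1\}$ be the two differences of outputs. Accept with probability $(1+W_1W_2)/2$.

Suppose the samples come from CLWE with secret $u$, and put $w^*=Eu$. Then $z_i=\gamma\langle w^*,x_i\rangle+e_i \bmod 1$, so the simulation is exactly $P^\circ$. No labels are needed to run it. Given $U$, the earlier stages and $v_j$, the variables $W_1,W_2$ are independent with mean $a_j$. Hence $\mathbb E[W_1W_2\mid j]=\mathbb E_{P^\circ}a_j^2$.

Suppose instead that the $z_i$ are uniform. Then the marks are independent of the points, and every selection is uniform within its group. So $W_1,W_2$ are conditionally independent with mean zero.

By (11), the reduction has advantage at least $\alpha^2/(2S^2e^S)$. Now $e^S\le e\,\epsilon^{-2}$. The quantities $d$, $1/\epsilon$, $1/\beta$ and the number of samples are all polynomial in $\ell$. Assumption 1 therefore forces $\alpha$ to be negligible.

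**Privacy.** Given a polynomial-time estimator $\tilde w$, consider the test that accepts if the projection of $\tilde w$ on $U$ has norm at least $d^{-1/2+\eta}$. Since $w^*\in U$, it accepts whenever $|\langle\tilde w,w^*\rangle|\ge d^{-1/2+\eta}$. On a passive view, $U$ is independent of $\tilde w$. The projection then has norm at most $2\sqrt{\ell/d}<d^{-1/2+\eta}$, except with probability $e^{-\Omega(\ell)}$. By the statement just proved, the test accepts a real view with negligible probability.

**Label complexity.** The learner makes $Sn_1=O(d^{3/2+\eta}\log(1/\epsilon))$ queries, from a pool of size $Sn_1\lceil2d/\epsilon\rceil$. $\square$
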